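# On the approximation of quasi birth-death processes and other finite Markov chains through their mean first-passage times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the mean first-passage times of a finite irreducible continuous-time Markov chain determine its evolution in a stable way. No reversibility is assumed, and the constants do not depend on the number of states. Suppose that the mean first-passage times of two chains are at most $T$ and agree within $\varepsilon$. Then their first-passage laws are within $22\sqrt{\varepsilon T}$ in Wasserstein distance. Moreover, their trajectories, observed through the mean time needed to reach a target, can be coupled up to time $T$ with error $O(\varepsilon^{1/4}T^{3/4})$, one coupling serving every target. Both exponents are optimal.

We also prove that uniform convergence of the mean first-passage times on a compact limit space forces the stationary laws to converge. The paths then converge to a Feller process if and only if the limit law has full support. This extends to non-reversible finite chains the compact case of the invariance principles of Stone, of Athreya, Löhr and Winter, and of Croydon. We apply it to level-dependent quasi birth-death processes, to a multi-type Ehrenfest process with catastrophes, and to trees with a switching matrix at every junction.

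## 1 Introduction

Quasi birth-death (QBD) processes describe systems in which a level changes by unit steps under the influence of a finite phase. Their mean first-passage times solve linear systems and are routinely computed by matrix-analytic methods [15]. Their transient laws are much harder to obtain, and for large systems they are usually replaced by those of a diffusion. It is natural to ask whether the means alone can justify such a replacement and measure its error.

In [10], Di Nunno, Martinucci and Spina add catastrophes to the multi-type Ehrenfest model of [9], in which the phase changes only at level zero, according to a stochastic matrix $C$. By expanding the forward equations, they identify a limiting Ornstein-Uhlenbeck jump diffusion on a star graph. The mean passage times of this model are simple. However, both the switching rule and the catastrophes destroy reversibility, which places it outside the general theory recalled next.

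For birth-death processes, Stone [17] proved that convergence of the scale function and of the speed measure implies convergence of the paths. This was extended to trees by Athreya, Löhr and Winter [3]. Croydon [7] extended it to electrical networks and resistance forms, where the scale is replaced by the effective resistance, that is, by the commute time. Local times are included by Noda [16], and a measure-theoretic limit theory is developed by Towsner [18]. All these results concern reversible processes and are qualitative.

For one-dimensional diffusions, convergence rates for chains built from mean exit times are given in [2]. Random walks whose exit from a membrane depends on the incoming direction are studied in [4], and a convergence criterion for diffusions at a junction is given in [13].

It is classical that the mean first-passage times determine the transition rates of a finite chain [12]. The reconstruction requires a matrix inversion and gives no control that is uniform in the number of states. In [5], these means serve as condition numbers for perturbations of the transition matrix. Here the two generators are not assumed to be close, or even to have the same size.

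In the present paper we compare two arbitrary finite irreducible chains, assuming only that their mean first-passage times are bounded and close. We bound the distance between their first-passage laws (Theorem 3.3) and between their trajectories (Theorem 3.4), with universal constants and optimal exponents. To our knowledge, such bounds are new even for reversible chains.

We then prove an invariance principle for non-reversible finite chains with a compact limit space (Theorem 4.2). Convergence of the stationary laws is a conclusion rather than a hypothesis. Unlike [3, 7], we do not treat non-compact limits in general, and the model of [10] is handled by truncation. When the commute times converge to a tree metric and the stationary laws converge to a law of full support, the limit is Brownian motion on that tree (Theorem 5.1).

The proofs use several classical tools. These are the energy inequality for additive functionals with close potentials [8], Lindeberg's replacement scheme, perturbed test functions [11], Kato's inequality and the Lasry-Lions regularization [14]. The idea of reading the limiting resolvent off the metric comes from [3, 7]. The new step is that, after a change of clock, the two generators are linked by an exact identity with a small corrector (Lemma 3.2).

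## 2 The model

A *chain* is an irreducible continuous-time Markov chain $X$ on a finite set $V$, with generator $Q=(q(x,y))$ and stationary law $\pi$. We set
$$
\tau_y=\inf\{t\ge0:X_t=y\},\qquad H(x,y)=E_x\tau_y,\qquad R(x,y)=H(x,y)+H(y,x).
$$
The function $H$ satisfies the triangle inequality, and the commute time $R$ is a metric.

First-step analysis and the identity $\pi Q=0$ give
$$
QH(\cdot,y)=\frac{\mathbf 1_{\{y\}}}{\pi(y)}-1. \tag{2.1}
$$
Hence the operator $Gk(x)=\sum_yH(x,y)k(y)\pi(y)$ satisfies
$$
QGk=k-\pi(k). \tag{2.2}
$$
In particular, $G1$ is constant (Kemeny's constant), and $F-GQF$ is constant for every function $F$.

Let $H^*$ refer to the time-reversed chain, whose generator is the adjoint $Q^*$ in $L^2(\pi)$. Put $U(y)=\sum_x\pi(x)H(x,y)$ and define $U^*$ likewise. Evaluating $\langle QH(\cdot,x),H^*(\cdot,y)\rangle_\pi$ in two ways by (2.1) gives $H^*(x,y)-U^*(y)=H(y,x)-U(x)$. The case $x=y$ shows that $U^*=U$, so that
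$$
H^*(x,y)=H(y,x)+U(y)-U(x). \tag{2.3}
$$

By the renewal theorem, $1/R(x,y)$ is the long-run frequency of passages from $x$ to $y$. Here a passage is a visit to $y$ such that the preceding visit to $\{x,y\}$ was at $x$. Therefore
$$
R(x,y)\le \frac1{\pi(x)q(x,y)}, \tag{2.4}
$$
with equality if every such passage is a direct jump.

Two chains $X$ and $X'$ are called *$\varepsilon$-close* if there is a set $W\subset V\times V'$, projecting onto both factors, such that
$$
|H(x,y)-H'(x',y')|\le\varepsilon\qquad\text{for all }(x,x'),(y,y')\in W. \tag{2.5}
$$
The simplest case is $V=V'$ with $W$ the diagonal. Nothing is assumed about $\pi$ and $\pi'$.

Our guiding example is the process of [10]. Its states are the pairs $(k,j)$, with level $0\le k\le N$ and phase $1\le j\le d$. Given an irreducible stochastic matrix $C=(c_{l,j})$, it jumps from $(0,l)$ to $(1,j)$ at rate $\lambda Nc_{l,j}$. From a level $k\ge1$, it moves up at rate $\lambda(N-k)$, moves down at rate $\mu(N+k)$, and falls to level $0$ at rate $\xi$, always keeping its phase.

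## 3 Transient regime

In this section $X$ and $X'$ are $\varepsilon$-close and $H,H'\le T$. We may assume $0<\varepsilon\le T$. We write $\lesssim$ for an inequality up to a universal constant, and $\mathcal W_1$ for the Wasserstein distance of order one.

We first match the stationary laws. Choose $\psi:V'\to V$ with $(\psi x',x')\in W$ for all $x'$. Set $\hat\pi=\pi'\circ\psi^{-1}$, $v=\hat\pi/\pi$, and
$$
A_t=\int_0^tv(X_s)\,ds,\qquad B_t=A_t-t,\qquad \zeta_s=\inf\{t:A_t>s\},\qquad \hat X_s=X_{\zeta_s}.
$$
Then $\hat X$ is a chain on $\hat V=\psi(V')$ with stationary law $\hat\pi$. Its generator and mean passage times are denoted by $\hat Q$ and $\hat H$.

**Lemma 3.1.** *For every initial state and every integrable stopping time $\theta$,*
$$
|EB_\theta|\le2\varepsilon,\qquad EB_\theta^2\le8\varepsilon(E\theta+\varepsilon),\qquad E\sup_{t\le\theta}B_t^2\lesssim\varepsilon(E\theta+\varepsilon).
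$$
*Moreover, $E\zeta_s\le s+2\varepsilon$, and $|\hat H-H|\le2\varepsilon$ on $\hat V\times\hat V$.*

*Proof.* If $(x,x')\in W$, then $Gv(x)=\sum_{y'}H(x,\psi y')\pi'(y')$ is within $\varepsilon$ of $G'1(x')$. Since $G1$ and $G'1$ are constant, subtracting a constant from $G(v-1)$ gives a function $g$ with
$$
|g|\le\varepsilon,\qquad Qg=v-1.
$$
Thus $M_t=g(X_t)-g(X_0)-B_t$ is a martingale. It follows that $|E[B_\theta-B_s\mid\mathcal F_s]|\le2\varepsilon$ on $\{s\le\theta\}$, which contains the first bound.

For bounded $\theta$, the identity $B_\theta^2=2\int_0^\theta(B_\theta-B_s)\,dB_s$ gives
$$
EB_\theta^2\le4\varepsilon\,E\int_0^\theta(v(X_s)+1)\,ds=4\varepsilon\,E(2\theta+B_\theta)\le8\varepsilon(E\theta+\varepsilon).
$$
Fatou's lemma removes the boundedness. The third bound follows from Doob's inequality, since $|M+B|\le2\varepsilon$.

Applying the first bound to $\zeta_s\wedge t$ and letting $t\to\infty$ gives $E\zeta_s\le s+2\varepsilon$. Finally, $\hat X$ first reaches $y\in\hat V$ at time $A_{\tau_y}$, so $\hat H(x,y)-H(x,y)=E_xB_{\tau_y}$. ∎

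**Lemma 3.2.** *There is a linear map $\Lambda:\mathbb R^{\hat V}\to\mathbb R^{V'}$ such that, for every $F$,*
$$
Q'\Lambda F=(\hat QF)\circ\psi,\qquad \|\Lambda F-F\circ\psi\|_\infty\le3\varepsilon\,\|\hat QF\|_{L^1(\hat\pi)}.
$$

*Proof.* Put $k=(\hat QF)\circ\psi$ and
$$
\Lambda F(x')=F(\psi x')+\sum_{y'}\big[H'(x',y')-\hat H(\psi x',\psi y')\big]k(y')\pi'(y').
$$
The bracket is at most $3\varepsilon$ in absolute value, which proves the inequality. Since $\hat\pi=\pi'\circ\psi^{-1}$, we have $\Lambda F=(F-\hat G\hat QF)\circ\psi+G'k$. The first term is constant and $\pi'(k)=0$, so (2.2) gives $Q'\Lambda F=k$. ∎

We can now pass from means to distributions.

**Theorem 3.3.** *Let $(x,x'),(y,y')\in W$. The law of $\tau_y$ under $P_x$ and the law of $\tau'_{y'}$ under $P'_{x'}$ are at $\mathcal W_1$-distance at most $22\sqrt{\varepsilon T}$.*

*Proof.* If $x'=y'$, the distance is $H(x,y)\le\varepsilon$. Otherwise choose $\psi$ with $\psi x'=x$ and $\psi y'=y$. By Lemma 3.1,
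$$
E|\tau_y-\hat\tau_y|=E|B_{\tau_y}|\le4\sqrt{\varepsilon T}.
$$
Let $\theta\le\tau'_{y'}$ be the first time at which $X'$ enters $\psi^{-1}(y)$. By (2.5), $E(\tau'_{y'}-\theta)=EH'(X'_\theta,y')\le\varepsilon$. It remains to compare $\hat\tau_y$ with $\theta$.

Let $\varphi$ be smooth, with $|\varphi'|\le1$ and $|\varphi''|\le1/\eta$, and set $F(t,z)=\hat E_z\varphi(t+\hat\tau_y)$. Away from $y$ we have $\hat QF=-\partial_tF$. Since $\hat QF$ has mean zero,
$$
\|\hat QF\|_{L^1(\hat\pi)}\le2,\qquad \|\hat Q\partial_tF\|_{L^1(\hat\pi)}\le2/\eta.
$$
By Lemma 3.2, $|\Lambda F-F\circ\psi|\le6\varepsilon$. Outside $\psi^{-1}(y)$, the same lemma gives
$$
|(\partial_t+Q')\Lambda F|=|\Lambda\partial_tF-(\partial_tF)\circ\psi|\le6\varepsilon/\eta.
$$
Dynkin's formula up to time $\theta$ now yields
$$
|E\varphi(\theta)-E\varphi(\hat\tau_y)|\le12\varepsilon+6\varepsilon T/\eta.
$$
Averaging a smooth $1$-Lipschitz function over intervals of radius $\eta$ produces such a $\varphi$, with uniform error at most $\eta/2$. By Kantorovich-Rubinstein duality, the required distance is at most
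$$
4\sqrt{\varepsilon T}+13\varepsilon+\eta+6\varepsilon T/\eta.
$$
Take $\eta=\sqrt{6\varepsilon T}$ and use $\varepsilon\le T$. ∎

A state $x$ is identified by the function $H(x,\cdot)$. The numbers $H(x,y)$ therefore provide coordinates in which the two trajectories can be compared. The following is our main estimate.

**Theorem 3.4.** *There is a universal constant $c_0$ with the following property. For every $(x_0,x_0')\in W$ and every $t\ge T$, the chains started at $x_0$ and $x_0'$ can be coupled so that*
$$
\max_{(y,y')\in W}E\left[\Big(\frac1t\int_0^t|H(X_s,y)-H'(X'_s,y')|^2\,ds\Big)^{1/2}\right]\le c_0\,T^{1/2}(\varepsilon t)^{1/4}.
$$

The proof is given in Appendix A.

**Remark 3.5.** Suppose that $V$ is covered by $m$ balls of $R$-radius $r$, with centres $y_i$. The triangle inequality gives $R(x,z)\le2r+2\max_i|H(x,y_i)-H(z,y_i)|$. Hence the coupling of Theorem 3.4 satisfies
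$$
E\,\frac1t\int_0^tR(X_s,\psi X_s')\,ds\le2r+2\varepsilon+2c_0\,m\,T^{1/2}(\varepsilon t)^{1/4}.
$$
Polynomial covering numbers thus give a polynomial rate in the commute-time metric itself.

**Proposition 3.6.** *For $t=T=1$, the exponents of $\varepsilon$ in Theorems 3.3 and 3.4 cannot be increased.*

*Proof.* Let $n$ be even, and let both chains move on $\mathbb Z/2n\mathbb Z$ by steps $+1$, starting at $0$. The mean holding times of $X$ equal $1/(2n)$. Those of $X'$ alternate between $3/(4n)$ and $1/(4n)$. Then $H,H'\le1$ and $|H-H'|\le\varepsilon:=1/(4n)$.

Take $y=n$. The variables $\sqrt n(\tau_y-\frac12)$ and $\sqrt n(\tau'_y-\frac12)$ converge to centred normal laws with variances $1/4$ and $5/16$. Since these laws differ, there is $c>0$ such that, for large $n$ and under every coupling,
$$
P\big(|\tau_y-\tau_y'|>c\sqrt\varepsilon\big)>c.
$$
This proves the first claim.

The same statement holds for the times at which the two chains leave $y$. By the law of large numbers, with probability tending to one, $H(X_s,y)$ is below $1/4$ from time $0.4$ until this departure, and above $3/4$ from then until time $0.6$. The same is true for $X'$. Thus $|H(X_s,y)-H'(X_s',y)|\ge1/2$ between the two departures, and the expectation in Theorem 3.4 is at least a constant times $\varepsilon^{1/4}$. ∎

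## 4 Asymptotic regime

We now consider a sequence of chains $X^n$ on sets $V_n$, with any rescaling of time included in their rates. We make the following assumption.

**(H)** *There are a compact metric space $K$, maps $\iota_n:V_n\to K$ whose images converge to $K$ in the Hausdorff sense, and a continuous function $H$ on $K\times K$, such that*
$$
\max_{x,y\in V_n}|H_n(x,y)-H(\iota_nx,\iota_ny)|\le\varepsilon_n\to0,
$$
*and $R(x,y):=H(x,y)+H(y,x)>0$ for $x\ne y$.*

Then $H$ vanishes on the diagonal and satisfies the triangle inequality, and $R$ is a metric for the topology of $K$. We enlarge $\varepsilon_n$ so that $\iota_n(V_n)$ is $\varepsilon_n$-dense for $R$, and we set $T=\sup_n\max H_n$.

**Lemma 4.1.** *Under (H), the constants and the functions $H(\cdot,y)$, $y\in K$, span a dense subspace of $C(K)$.*

*Proof.* The closed span contains the space $\mathcal L$ of all functions $F=c+\int H(\cdot,y)\,m(dy)$, where $m$ is a finite signed measure. This space contains the constants and separates points. By the lattice form of the Stone-Weierstrass theorem, it suffices to show that $F\in\mathcal L$ implies $|F|\in\mathcal L$.

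Choose measurable maps $j_n:K\to V_n$ with $R(\iota_nj_ny,y)\le\varepsilon_n$, and put $F_n=c+\int H_n(\cdot,j_ny)\,m(dy)$. Then $F_n-F\circ\iota_n\to0$ uniformly, and $\|Q_nF_n\|_{L^1(\pi_n)}\le2\|m\|$ by (2.1).

Since $Q_n|F_n|\ge-|Q_nF_n|$ and $Q_n|F_n|$ has mean zero, the signed measure $m_n=(Q_n|F_n|)\pi_n$ has total variation at most $4\|m\|$. By (2.2),
$$
|F_n|=c_n+\sum_yH_n(\cdot,y)\,m_n(y),
$$
and the constants $c_n$ are bounded. Along a subsequence, $c_n$ converges and $m_n\circ\iota_n^{-1}$ converges weakly. Evaluating at $j_nx$ and passing to the limit shows that $|F|\in\mathcal L$. ∎

**Theorem 4.2.** *Assume (H).*

*(i) There is exactly one probability measure $\pi$ on $K$ for which $\int H(x,y)\pi(dy)$ does not depend on $x$, and $\pi_n\circ\iota_n^{-1}\to\pi$ weakly.*

*(ii) Suppose that $\pi$ has full support, and put $Gk=\int H(\cdot,y)k(y)\pi(dy)$. Then*
$$
\mathcal A(c+Gk)=k-\pi(k),\qquad c\in\mathbb R,\ k\in C(K),
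$$
*defines the generator of a Feller process $Z$ on $K$, and $E_x\tau_y=H(x,y)$. If $X_0^n=x_n$ and $\iota_nx_n\to x$, then $\iota_nX^n$ converges weakly, in the Skorokhod space $D([0,\infty),K)$, to $Z$ started at $x$.*

*(iii) In case (ii), the convergence holds jointly with that of the first-passage times to finitely many convergent targets. For $x,y\in V_n$, the passage time of $X^n$ from $x$ to $y$ and that of $Z$ from $\iota_nx$ to $\iota_ny$ are at $\mathcal W_1$-distance at most $39\sqrt{\varepsilon_nT}$.*

*(iv) If $X_0^n=x_n$ and $\iota_nx_n\to x\notin\operatorname{supp}\pi$, then no subsequence of $\iota_nX^n$ converges weakly in $D([0,\infty),K)$.*

*Proof.* (i) Let $\pi$ be a subsequential limit of $\pi_n\circ\iota_n^{-1}$. Since each $G_n1$ is constant, $\pi$ has the stated property. By (2.3), along this subsequence the reversed chains satisfy (H), with
$$
H^*(x,y)=H(y,x)+U(y)-U(x),\qquad U(x)=\int H(z,x)\pi(dz).
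$$
Let $\tilde\pi$ also have the stated property, and put $m=\tilde\pi-\pi$. Then $\int H(y,x)\,m(dx)$ equals a constant $c$ for all $y$, and hence $\int U\,dm=c$. Thus $m$ annihilates the constants and every $H^*(\cdot,y)$. By Lemma 4.1, $m=0$. Uniqueness gives convergence of the whole sequence.

(ii) Given $F=c+Gk$, set $F_n=c+G_n(k\circ\iota_n)$. By (i), (2.2) and the equicontinuity of the functions $H(x,\cdot)k$,
$$
\|F_n-F\circ\iota_n\|_\infty+\|Q_nF_n-(k-\pi(k))\circ\iota_n\|_\infty\to0. \tag{4.1}
$$
If $F=0$, then $\langle Q_nF_n,H_n^*(\cdot,y)\rangle_{\pi_n}=F_n(y)-\pi_n(F_n)\to0$ uniformly in $y$. Hence $(k-\pi(k))\pi$ annihilates the constants and every $H^*(\cdot,y)$, so that $k=\pi(k)$. Therefore $\mathcal A$ is well defined.

We check the hypotheses of the Hille-Yosida theorem. The operator $\mathcal A$ is dissipative by (4.1), because each $Q_n$ is. By full support, every $H(\cdot,y)$ is a uniform limit of functions $Gk$, so the domain is dense by Lemma 4.1. For $F=G(k-\pi(k))-\pi(k)$ we have
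$$
F-\mathcal AF=G(k-\pi(k))-k.
$$
As a function of $k$, the right-hand side is a compact perturbation of minus the identity. If it vanishes, dissipativity gives $F=0$, hence $k-\pi(k)=\mathcal AF=0$, and then $\pi(k)=0$. So this map is injective, and it is onto by the Fredholm alternative. Thus $\mathcal A$ generates a strongly continuous contraction semigroup $P_t$ on $C(K)$.

By [11, Theorem 1.6.1], (4.1) implies
$$
\|e^{tQ_n}(\varphi\circ\iota_n)-(P_t\varphi)\circ\iota_n\|_\infty\to0,\qquad \varphi\in C(K),\ t\ge0.
$$
Hence $P_t$ is positive and conservative, so it is a Feller semigroup. By [11, Theorem 4.2.11], this convergence to a Feller semigroup, together with convergence of the initial states, implies weak convergence in $D([0,\infty),K)$.

To compute $E_x\tau_y$, let $\theta_j$ be the entrance time of $Z$ into the closed $R$-ball of radius $1/j$ around $y$. Take $k\ge0$ continuous, supported in that ball, with $\pi(k)=1$. Then $|Gk-H(\cdot,y)|\le1/j$, and $\mathcal AGk=-1$ outside the ball. Dynkin's formula shows that $\theta_j$ is integrable and that
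$$
E_x\theta_j=Gk(x)-E_xGk(Z_{\theta_j})=H(x,y)+O(1/j).
$$
Feller processes are quasi-left-continuous, so $\theta_j\uparrow\tau_y$ almost surely. Hence $E_x\tau_y=H(x,y)$.

(iii) Realize the convergence in (ii) almost surely, and let $\iota_ny_n\to y$. If a subsequence of $\tau^n_{y_n}$ tends to $t<\infty$, then $Z_t=y$ or $Z_{t-}=y$. In either case $\theta_j\le t$ for every $j$. Thus $\liminf\tau^n_{y_n}\ge\tau_y$, and $E(\tau_y-\tau^n_{y_n})^+\to0$ by dominated convergence. Since the means converge, $\tau^n_{y_n}\to\tau_y$ in $L^1$. This proves joint convergence.

Now relate two states of $V_n$ and $V_m$ when their images are at $R$-distance at most $\varepsilon_n+\varepsilon_m$. With this relation, $X^n$ and $X^m$ are $3(\varepsilon_n+\varepsilon_m)$-close. Apply Theorem 3.3 with states of $V_m$ converging to $\iota_nx$ and $\iota_ny$, and let $m\to\infty$.

(iv) Take $k\ge0$ continuous with $k(x)>0$ and $\pi(k)=0$. Dynkin's formula for $G_n(k\circ\iota_n)$ gives
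$$
E\int_0^1k(\iota_nX^n_s)\,ds\le(1+T)\,\pi_n(k\circ\iota_n)\to0.
$$
A limit process would start at $x$ and be right-continuous, so its integral would be positive. This is a contradiction. ∎

**Remark 4.3.** The uniform convergence in (H) is necessary for convergence of the passage times. Suppose that $\iota_n(V_n)\to K$ and that, whenever the initial state and the target converge, the passage times converge in law to those of a process on $K$, the latter being almost surely finite. By compactness, the family of all these laws is tight. So there is $t_0$ with $P_x(\tau_y^n>t_0)\le1/2$ for all $n,x,y$, and the Markov property gives uniform integrability. The means therefore converge along all convergent sequences of states. On a compact space, this forces uniform convergence to a continuous limit.

## 5 The diffusion approximation

Let $(K,R)$ be a compact real tree and $\pi$ a probability measure of full support. Denote by $c(x,y,z)$ the branch point of $x,y,z$. *Brownian motion on $(K,R,\pi)$* is the unique strong Markov process such that, for all $x,y$ and bounded measurable $k$,
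$$
E_x\int_0^{\tau_y}k(Z_s)\,ds=\int R\big(y,c(x,y,z)\big)k(z)\,\pi(dz). \tag{5.1}
$$
It has continuous paths. See [3, Section 1 and Proposition 5.1], where the metric is $R/2$. The next result shows that on a tree the commute times suffice.

**Theorem 5.1.** *Let $X^n$ be arbitrary chains and $\iota_n:V_n\to K$. Suppose that $R_n(x,y)-R(\iota_nx,\iota_ny)\to0$ uniformly and that $\pi_n\circ\iota_n^{-1}\to\pi$ weakly. Then (H) holds, and the limit in Theorem 4.2 is Brownian motion on $(K,R,\pi)$.*

*Proof.* Full support implies $\iota_n(V_n)\to K$. Given $x,y,z\in V_n$, choose $o\in V_n$ whose image is nearest to the branch point of their images. The quantities
$$
H_n(x,o)+H_n(o,y)-H_n(x,y),\qquad H_n(y,o)+H_n(o,x)-H_n(y,x)
$$
are nonnegative. Their sum is $R_n(x,o)+R_n(o,y)-R_n(x,y)$, which tends to zero uniformly. Hence so does each of them, and the same holds for the other two pairs. Consequently,
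$$
H_n(x,y)+H_n(y,z)-H_n(x,z)=R_n(y,o)+o(1). \tag{5.2}
$$
Average over $z$ with respect to $\pi_n$ and use that $G_n1$ is constant. This gives (H) with $H(x,y)=\int R(y,c(x,y,z))\pi(dz)$.

For continuous $k$, Dynkin's formula for $Gk$ shows that the left-hand side of (5.1) equals
$$
\int[H(x,y)+H(y,z)-H(x,z)]\,k(z)\,\pi(dz).
$$
By (5.2), this is the right-hand side of (5.1). ∎

We first obtain Stone's theorem for QBD processes. The number of phases is arbitrary, and the rates need no regularity in the level.

**Proposition 5.2.** *Let $X^n$ be finite irreducible QBD processes with levels $0,\dots,N_n$ and level processes $\mathcal N_n$. Choose a state $o_k$ in each level and put $s_n(k)=R_n(o_0,o_k)$. Assume that:*

- *the largest commute time $\eta_n$ between two states of the same level tends to $0$;*
- *$s_n(N_n)\to\ell\in(0,\infty)$;*
- *the stationary law of $s_n(\mathcal N_n)$ converges to a law $\pi$ with support $[0,\ell]$.*

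*If the initial values converge, then $s_n(\mathcal N_n)$ converges weakly to Brownian motion on $([0,\ell],|\cdot|,\pi)$, that is, to the reflected diffusion with generator $\frac{d}{d\pi}\frac d{dx}$.*

*Proof.* Let $i\le k$. A passage between $o_0$ and $o_k$, in either direction, must enter level $i$. The strong Markov property at that entrance gives
$$
0\le R_n(o_0,o_i)+R_n(o_i,o_k)-R_n(o_0,o_k)\le2\eta_n.
$$
Hence the commute time between any states of levels $i$ and $k$ is within $4\eta_n$ of $|s_n(k)-s_n(i)|$. Also $s_n\le\ell+o(1)$. Apply Theorem 5.1, mapping level $k$ to $s_n(k)\wedge\ell$. ∎

We return to the model of [10], with the scaling used there:
$$
\lambda=\frac{\alpha+\gamma\Delta}2,\qquad\mu=\frac{\alpha-\gamma\Delta}2,\qquad\Delta\to0,\qquad N\Delta^2\to\nu>0.
$$
Here $\alpha>0$ and $\gamma\in\mathbb R$. Set $\sigma^2=\alpha\nu$ and $\beta=\gamma\nu/\alpha$, and let $p$ be the invariant law of $C$. Place the state $(k,j)$ at distance $k\Delta$ from the origin, on the $j$-th ray of a star with $d$ rays. The *Walsh Ornstein-Uhlenbeck process* is the diffusion on this star with generator and gluing condition
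$$
\frac{\sigma^2}2F_j''-\alpha(x-\beta)F_j',\qquad\sum_jp_jF_j'(0)=0. \tag{5.3}
$$

**Proposition 5.3.** *For every irreducible $C$ and every $\xi\ge0$, the rescaled process started at level $0$ converges weakly in the Skorokhod space. The limit is the Walsh Ornstein-Uhlenbeck process, reset to the origin at the times of an independent Poisson process of rate $\xi$.*

*Proof.* First let $\xi=0$, and suppress births from level $\lfloor\ell/\Delta\rfloor$ for a fixed $\ell$. The balance equations show that the stationary law is $\rho(k)p_j$, where
$$
\frac{\rho(k+1)}{\rho(k)}=\frac{\lambda(N-k)}{\mu(N+k+1)}.
$$
Summing logarithms gives $\rho(k)\sim\Delta\,w(k\Delta)$ uniformly, where $w$ is the probability density on $[0,\ell]$ proportional to $e^{-\alpha(x-\beta)^2/\sigma^2}$. Thus
$$
J_k:=\rho(k)\lambda(N-k)\sim\frac{\sigma^2w(k\Delta)}{2\Delta}.
$$
By (2.4) and the irreducibility of $C$, all states of levels $0$ and $1$ are at mutual commute distance $O(\Delta)$. For $k\ge1$, the equality case of (2.4) shows that the commute time between $(k,j)$ and $(k+1,j)$ is $1/(p_jJ_k)$.

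Commute times add at a state that must be crossed in both directions. Theorem 5.1 therefore applies to the truncated star, with measure $p_jw(x)\,dx$ on ray $j$. The point $(x,j)$ lies at $R$-distance $s(x)/p_j$ from the origin, where
$$
s(x)=\int_0^x\frac{2\,du}{\sigma^2w(u)}.
$$
If $\mathcal AF=k$, then (5.1) gives $F_j(x)-F(0)=-\int_0^\ell s(x\wedge z)k_j(z)w(z)\,dz$. Differentiating, and using $\pi(k)=0$, we obtain (5.3) together with $F_j'(\ell)=0$.

The radial part of the Walsh Ornstein-Uhlenbeck process is a reflected Ornstein-Uhlenbeck process, which does not explode. The truncated and original chains agree until the truncation level is reached. Letting $\ell\to\infty$ therefore proves the claim for $\xi=0$.

For $\xi>0$, condition on the catastrophe times. After each of them the chain restarts from a state of level $0$, and the limit just obtained is the same for all $d$ such states. By the Markov property, the successive pieces converge jointly to independent copies of that limit. ∎

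A single junction thus retains only the invariant law of $C$. With many junctions, the spectrum of $C$ also survives.

Let $C$ be an irreducible doubly stochastic matrix of order $d\ge2$. Let $\mathcal T_n$ be a finite tree with $m_n$ edges, all of whose degrees are $1$ or $d$. At each vertex of degree $d$, number the incident edges uniformly at random, independently of the other vertices.

A walker crosses edges at rate $1$. After reaching a vertex through its edge $l$, it leaves through edge $j$ with probability $c_{l,j}$; at a leaf it turns back. We define
$$
\kappa(C)=\frac1{d-1}\sum_{\vartheta\ne1}\frac{1+\vartheta}{1-\vartheta},
$$
where the sum runs over the eigenvalues of $C$, with multiplicity. Each term has real part $(1-|\vartheta|^2)/|1-\vartheta|^2$. Hence $\kappa(C)>0$ unless $|\det C|=1$, that is, unless $C$ is a permutation matrix.

**Proposition 5.4.** *Assume that $C$ is not a permutation matrix, that $a_n\to\infty$, and that $\log m_n=o(a_n)$. Suppose that, under maps $\iota_n:\mathcal T_n\to K$, the graph distances divided by $a_n$ converge uniformly to $R$ and the normalized degree measures converge to $\pi$, with $(K,R,\pi)$ as in Theorem 5.1.*

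*If the initial positions converge, then the walker, with time accelerated by $2\kappa(C)m_na_n$, converges to Brownian motion on $(K,R,\pi)$. The convergence holds in probability for the conditional law given the numberings.*

*Proof.* The last directed edge crossed is a Markov chain with a doubly stochastic jump matrix, so all its states are recurrent. On a tree, crossings of an edge alternate in direction. Together with the irreducibility of $C$, this shows that the chain is irreducible. Its stationary law is uniform, and the two orientations of an edge are at commute distance $2m_n$.

Consider a path $v_0,\dots,v_k$. Excursions into side branches return through the same edge, so the edges used successively at $v_i$ follow the matrix $C$. Let $l_i$ and $j_i$ be the numbers at $v_i$ of the two path edges. After arriving through one of them, the walker leaves through the other before going back with probability
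$$
t_i=d/R_C(l_i,j_i),
$$
where $R_C$ is the commute time for the generator $C-I$. This probability is the same in both directions.

Two consecutive stretches with transmission probabilities $t$ and $t'$ have joint transmission probability $tt'/(1-(1-t)(1-t'))$. Hence $1/t-1$ is additive, which is the familiar series law for scatterers. The frequency interpretation of $1/R_n$ now gives
$$
\frac{R_n\big((v_0,v_1),(v_{k-1},v_k)\big)}{2m_n}=1+\sum_{i=1}^{k-1}\Big(\frac{R_C(l_i,j_i)}d-1\Big).
$$
The summands are bounded and independent. Kemeny's constant of $C$ is the trace of the group inverse of $I-C$, namely $\sum_{\vartheta\ne1}(1-\vartheta)^{-1}$. So each summand has mean
$$
\frac2{d-1}\sum_{\vartheta\ne1}\frac1{1-\vartheta}-1=\kappa(C).
$$
There are at most $(m_n+1)^2$ paths, each of length $O(a_n)$. By Hoeffding's inequality, the largest deviation of these sums from their means is $o(a_n)$ in probability. Apply Theorem 5.1 along subsequences on which this holds almost surely. ∎

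**Example 5.5.** By Aldous' theorem [1] and Skorokhod representation, Proposition 5.4 applies to uniform planted plane trees with degrees $1$ and $d\ge3$, with $a_n=\sqrt{m_n}$. The limit is Brownian motion on the continuum random tree.

1. Uniform switching gives $\kappa=1$. This is the simple random walk, for which the result is due to Croydon [6].
2. If the walker turns back with probability $q\in(0,1)$ and otherwise switches cyclically, then $\kappa=q/(1-q)$.
3. If it switches to one of the two cyclically adjacent lines with equal probabilities, then $\kappa=(d-2)/3$.

## 6 Conclusions

For finite irreducible chains, the matrix of mean first-passage times controls both the first-passage laws and the trajectories, with optimal exponents and with constants independent of the number of states. When these matrices converge uniformly on a compact space, they determine the limiting stationary law. If that law has full support, they also determine a Feller limit of the paths. Thus quantities obtained by first-step analysis can justify a diffusion approximation without reversibility and without solving the transient equations.

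For the multi-type Ehrenfest process with catastrophes, this proves weak convergence of the paths. It also explains the role of the switching matrix. One junction has negligible commute-time diameter, whereas many junctions in series rescale time by the factor $\kappa(C)$.

## Appendix A. Proof of Theorem 3.4

By changing the unit of time we may assume $t=1$, so that $\varepsilon\le T\le1$. Choose $\psi$ with $\psi x_0'=x_0$.

**Step 1: regularity in time.** Fix $y\in V$ and put $f=H(\cdot,y)$. By (2.1), $Qf\ge-1$ and $fQf=-f$. Hence
$$
\Gamma(x):=\sum_zq(x,z)(f(z)-f(x))^2=Q(f^2)(x)+2f(x)\ge0.
$$
Let $S_u=\int_0^u(\Gamma(X_s)+2T)\,ds$. For integrable stopping times $\theta_1\le\theta_2$, Dynkin's formula and the identity $(b-a)^2=b^2-a^2-2a(b-a)$ give
$$
E\big(f(X_{\theta_2})-f(X_{\theta_1})\big)^2\le E(S_{\theta_2}-S_{\theta_1}), \tag{A.1}
$$
$$
E[S_{\theta_2}-S_{\theta_1}\mid\mathcal F_{\theta_1}]\le T^2+4T\,E[\theta_2-\theta_1\mid\mathcal F_{\theta_1}]. \tag{A.2}
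$$
Apply (A.1) at the times $\zeta_s$ and $\zeta_{s+u}$, and integrate in $s$. For every initial state and $0\le u\le1$,
$$
E\int_0^1|f(\hat X_{s+u})-f(\hat X_s)|^2ds\le u\,ES_{\zeta_2}\lesssim uT. \tag{A.3}
$$
The same argument with deterministic times gives this bound for $H'(X',y')$.

We next compare $X$ with $\hat X$. Put $\theta=1\vee\zeta_1$. If $u$ lies strictly between $s$ and $\zeta_s$, then $s$ lies between $u$ and $A_u$. By Fubini's theorem,
$$
\int_0^1|S_{\zeta_s}-S_s|\,ds\le S_\theta\sup_{u\le\theta}|B_u|.
$$
By Lemma 3.1 and the Markov property, $E[\theta-u\mid\mathcal F_u]\le4$ on $\{u\le\theta\}$. Thus (A.2) yields
$$
ES_\theta^2=2E\int_0^\theta E[S_\theta-S_u\mid\mathcal F_u]\,dS_u\lesssim T^2.
$$
Now use (A.1) at $s\wedge\zeta_s$ and $s\vee\zeta_s$, the Cauchy-Schwarz inequality and Lemma 3.1. We obtain
$$
E\int_0^1|f(X_s)-f(\hat X_s)|^2ds\lesssim T\sqrt\varepsilon. \tag{A.4}
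$$

**Step 2: smoothing.** Fix a probability measure $\omega$ on $W$ and define
$$
\mathbf f(x)=\Big(\sqrt{\omega(y,y')/T}\;H(x,y)\Big)_{(y,y')\in W}\in\mathbb R^W.
$$
Define $\mathbf f'(x')$ in the same way from $H'(x',y')$. Then $|\mathbf f|\le1$ and $|\mathbf f\circ\psi-\mathbf f'|\le\sqrt\varepsilon$. Let $\|\cdot\|$ be the norm of the Hilbert space $\mathcal E=L^2([0,1];\mathbb R^W)$.

Put $h=\sqrt\varepsilon$ and $\eta=\varepsilon^{1/4}$. Fix a smooth probability density $\chi$ supported in $(0,1)$, and let $\chi_h=h^{-1}\chi(\cdot/h)$. For a path $g$, write $g^h(s)=\int\chi_h(u)g(s+u)\,du$. By Step 1,
$$
E\|\mathbf f(X)-\mathbf f(\hat X)^h\|+E\|\mathbf f'(X')-\mathbf f(\psi X')^h\|\lesssim\eta. \tag{A.5}
$$
We claim that the laws of $\mathbf f(\hat X)^h$ and $\mathbf f(\psi X')^h$ on $\mathcal E$ are at $\mathcal W_1$-distance $\lesssim\eta$.

By duality, it suffices to test a bounded $1$-Lipschitz function $\Psi$. Choose a finite-rank orthogonal projection $\Pi$ that moves each of the two random elements by at most $\eta$ in mean. On its range, consider
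$$
a\mapsto\sup_{a'}\inf_{a''}\Big\{\Psi(a'')+\frac{\|a'-a''\|^2}{4\eta}-\frac{\|a-a'\|^2}{2\eta}\Big\}.
$$
By [14], this function is $1$-Lipschitz, is within $\eta$ of $\Psi$, and has an $\eta^{-1}$-Lipschitz gradient. Mollify it at scale $\eta$ and compose with $\Pi$. At a cost $O(\eta)$, we may thus replace $\Psi$ by a smooth function $\Phi$ with
$$
\|\nabla\Phi\|\le1,\qquad\|\nabla^2\Phi\|_{\rm op}\le1/\eta.
$$
These bounds do not depend on the dimension.

**Step 3: replacement.** For $r\ge0$ and $x\in\hat V$, let $b(r,x)\in\mathcal E$ be the function $s\mapsto\chi_h(r-s)\mathbf f(x)$. Then
$$
\|b\|\lesssim h^{-1/2},\qquad\|\partial_rb\|\lesssim h^{-3/2}.
$$
Set $Y(r)=\int_0^\infty b(r+u,\hat X_u)\,du$, so that $Y(0)=\mathbf f(\hat X)^h$ and $Y(2)=0$.

Let $g(u)=\mathbf f(\hat X_u)$ for $u\ge0$ and $g(u)=0$ for $u<0$. For $j=1,2$, the derivative $\chi_h^{(j)}$ has integral zero, so
$$
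\partial_r^jY(r)(s)=\int_0^h\chi_h^{(j)}(u)\,[g(s-r+u)-g(s-r)]\,du.
$$
By (A.3) and $|\mathbf f|\le1$, we have $\hat E_x\int_{-\infty}^1|g(s+u)-g(s)|^2ds\lesssim u$. Minkowski's inequality gives, for all $x$ and $r\ge0$,
$$
\big(\hat E_x\|\partial_r^jY(r)\|^2\big)^{1/2}\lesssim h^{1/2-j}. \tag{A.6}
$$

Define $F(r,a,x)=\hat E_x\Phi(a+Y(r))$ for $a\in\mathcal E$. It is twice continuously differentiable in $(r,a)$, with bounded derivatives. For a fixed $e\in\mathcal E$, write $\partial_e=\partial_r+\langle e,\nabla_a\rangle$.

By the Markov property, $F\big(r+s,\,a+\int_0^sb(r+u,\hat X_u)\,du,\,\hat X_s\big)$ is a martingale in $s$. Hence
$$
\hat QF(r,a,x)=-\partial_eF(r,a,x)\big|_{e=b(r,x)}
=-\hat E_x\big\langle\nabla\Phi(a+Y(r)),\,\partial_rY(r)+b(r,x)\big\rangle. \tag{A.7}
$$
By (A.6), $|\hat QF|\lesssim h^{-1/2}$. Differentiating (A.7) shows that, whenever $\|e\|\lesssim h^{-1/2}$,
$$
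|\hat Q\partial_eF|\le\frac1\eta\hat E_x\big[\|\partial_rY+e\|\,\|\partial_rY+b\|\big]+\hat E_x\|\partial_r^2Y+\partial_rb\|\lesssim h^{-3/2}. \tag{A.8}
$$

Now run $X'$ and put $a_r=\int_0^rb(u,\psi X_u')\,du$, so that $a_2=\mathbf f(\psi X')^h$. At the point $(r,a,x')$, the generator of $(r,a_r,X_r')$ is $\partial_e+Q'$ with $e=b(r,\psi x')$. Let $\Lambda$ act on the last variable of $F$. Lemma 3.2 and (A.7) give
$$
(\partial_e+Q')\Lambda F(r,a,x')=\Lambda(\partial_eF)(r,a,x')-\partial_eF(r,a,\psi x').
$$
By Lemma 3.2 and (A.8), the right-hand side is $O(\varepsilon h^{-3/2})=O(\eta)$.

At $r=2$ we have $\Lambda F=\Phi(a)$. At $r=0$ we have $|\Lambda F-F\circ\psi|\lesssim\varepsilon h^{-1/2}\le\eta$. Dynkin's formula on $[0,2]$ therefore yields
$$
\big|E\Phi(\mathbf f(\psi X')^h)-E\Phi(\mathbf f(\hat X)^h)\big|\lesssim\eta.
$$
This proves the claim of Step 2.

**Step 4: one coupling for all targets.** Couple the two smoothed paths optimally, and sample $X$ and $X'$ from their conditional laws given these paths. By (A.5), $E\|\mathbf f(X)-\mathbf f'(X')\|\lesssim\eta$.

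For any coupling, let $D(y,y')$ denote the expectation appearing in Theorem 3.4. By Jensen's inequality, we have shown that for every $\omega$ some coupling satisfies
$$
\sum_{(y,y')\in W}\omega(y,y')D(y,y')\le L:=c_1T^{1/2}\varepsilon^{1/4}, \tag{A.9}
$$
where $c_1$ is universal.

The vectors $D$ arising from couplings form a convex subset of $\mathbb R^W$, since a mixture of couplings is a coupling. Suppose this set does not meet the open convex set $\{\max D<2L\}$. A separating hyperplane then provides a probability measure $\omega$ with $\sum\omega D\ge2L$ for every coupling, contradicting (A.9). The theorem follows with $c_0=2c_1$. ∎
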